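# LOWER BOUNDS AND RATE OPTIMAL SUBSET DESIGNS FOR THE AFFINE EQUIVARIANT RANK COVARIANCE MATRIX AT $t$ MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ollila, Croux and Oja (2004) approximated the affine equivariant rank covariance matrix (RCM) of $n$ observations in $\mathbb R^k$, $k\ge2$, by using only $M$ of the $k$-subsets, and asked how large $M$ should be. We consider all sampling designs, data dependent or not, whose nonnegative weights are unbiased for the complete average. At the $t$ distribution with $\nu>3$ degrees of freedom, the mean error over the design can be made $o_p(n^{-1/2})$ if and only if $M/n^\gamma\to\infty$, where $\gamma=1/4+(k-1)/\{4(k+\nu)\}$. At the normal distribution the critical exponent is $1/4$ in every dimension. Uniform sampling, in contrast, still loses efficiency when $M$ is proportional to $n$. The main step is a lower bound for approximating the rank function by $M$ arbitrary hyperplanes with arbitrary real weights. It holds for $\nu>1$, and its order is attained for $3<\nu<\infty$.

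*Key words and phrases:* Balanced sampling, discrepancy, incomplete U-statistic, multivariate rank, scatter matrix.

## 1. Introduction

The affine equivariant ranks of Brown and Hettmansperger (1987), based on the Oja (1983) criterion, are averages over all $\binom nk$ hyperplanes spanned by the data. Visuri et al. (2003) proved that their covariance matrix, the RCM, is asymptotically normal. Ollila, Croux and Oja (2004) found its limiting variances and showed that it is highly efficient at normal and $t$ models. Since the complete average is often out of reach, they replaced it by an average over $M$ random subsets. They observed a loss of efficiency in simulations and left the choice of $M$ open.

In this paper we determine how far $M$ can be reduced when the subsets are chosen in the best possible way. At the $k$-variate $t$ distribution with $\nu$ degrees of freedom the answer is governed by
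$$
\beta=\frac{2(k+\nu)}{2k+\nu-1},\qquad \gamma=\frac1{2\beta}=\frac14+\frac{k-1}{4(k+\nu)}. \tag{1}
$$
For $\nu>1$, no $M$ hyperplanes approximate the population rank function with mean squared error of smaller order than $M^{-\beta}$. For $\nu>2$ it follows that an unbiased design needs $M/n^\gamma\to\infty$ to reproduce the RCM with mean error $o_p(n^{-1/2})$. For $\nu>3$ we construct a design for which this condition is also sufficient. It does not enumerate the subsets, and its use of the data costs asymptotically less than the evaluation of the approximate ranks. For $k=3$ and $\nu=5$, for example, the critical size drops from $n$ for uniform sampling to $n^{5/16}$.

Uniform sampling of subsets goes back to Blom (1976), and its limit theory to Janson (1984). Dümbgen and Nordhausen (2024) study balanced designs for symmetrized scatter estimates, with size a multiple of $n$. Kong and Zheng (2021) showed that data dependent designs can be efficient for U-statistics with $o(n)$ terms, in some cases as soon as $M/\sqrt n\to\infty$. The approximate RCM, however, is quadratic in the sampling weights, so the whole rank function matters.

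This connects the problem with geometric discrepancy. For an arbitrary distribution of hyperplanes the classical order of the squared error is $M^{-1-1/k}$; see Alexander (1990), Matoušek (1995) and Siegel (2023). For very smooth targets on a bounded domain it is $M^{-2}$ up to logarithms (Siegel and Xu (2022)). Neither order is correct at a $t$ model. As $\nu$ increases from $1$ to $\infty$, the exponent $\beta$ passes through all values between these two. To our knowledge this dependence on the tails is new.

Section 2 introduces ranks and designs, and Section 3 treats uniform sampling. The lower bounds are stated in Section 4 and the design attaining them in Section 5. Section 6 contains final comments. The theorems are proved in the Appendix.

## 2. Affine Equivariant Ranks and Subset Designs

Throughout, $k\ge2$ is fixed and $x_1,\dots,x_n$ is a random sample from $F$, a $k$-variate $t$ distribution with location $\mu$, scatter $\Sigma$ and $\nu>1$ degrees of freedom. The value $\nu=\infty$ denotes the normal distribution, for which $\beta=2$ and $\gamma=1/4$. We write $G$ for the spherical case $\mu=0$, $\Sigma=I_k$. The Euclidean and Frobenius norms are denoted by $|\cdot|$, and $\|g\|^2=E_F|g(x)|^2$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $M$.

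A hyperplane $\{\theta^Tx=p\}$ is represented by $z=(\theta,p)\in\mathcal Z=S^{k-1}\times\mathbb R$, or equally by $-z$. Put
$$
S_z(x)=\theta\,\mathrm{sign}(\theta^Tx-p),
$$
and let $\sigma$ be the uniform probability on $S^{k-1}$. For a $k$-subset $I=(i_1,\dots,i_k)$ define $d_0(I)$ and $d(I)$ by
$$
\det\begin{pmatrix}1&\cdots&1&1\\ x_{i_1}&\cdots&x_{i_k}&x\end{pmatrix}=d_0(I)+d(I)^Tx .
$$
The hyperplane through these observations is $z_I=(\theta_I,p_I)=(d(I),-d_0(I))/|d(I)|$, and $|d(I)|$ is $(k-1)!$ times the volume of the simplex they span. The rank function and the RCM are
$$
\hat R=\mathrm{ave}_I\{|d(I)|S_{z_I}\},\qquad \hat D=\mathrm{ave}_i\{\hat R(x_i)\hat R(x_i)^T\}.
$$
The population rank function is $R=E\hat R$. With $c_G^2=E_G|R(x;G)|^2$, the scatter estimate is $\hat C=(k\det\hat D/c_G^2)^{1/(k-1)}\hat D^{-1}$.

**Definition 1.** A *design of size $M$* is a random family of weights $w_I\ge0$, at most $M$ of which are nonzero. Its distribution may depend on the data in any way. It is *unbiased* if $E_*w_I=\binom nk^{-1}$ for all $I$, where $E_*$ is expectation given the data. The design yields
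$$
\tilde R=\sum_Iw_I|d(I)|S_{z_I},\qquad \tilde D=\mathrm{ave}_i\{\tilde R(x_i)\tilde R(x_i)^T\},
$$
and $\tilde C$ is computed from $\tilde D$ as $\hat C$ is from $\hat D$. A sequence of designs is *lossless* if $\sqrt n\,E_*|\tilde D-\hat D|\to_p0$.

Uniform sampling is unbiased, as is every sampling scheme with positive inclusion probabilities and Horvitz–Thompson weights. For a lossless sequence, $\tilde C$ and $\hat C$ have the same limiting distribution.

## 3. Limiting Variances under Uniform Sampling

We begin with the original proposal, in which $M$ subsets are drawn uniformly with replacement and each draw has weight $1/M$. Write
$$
h(u)=E_G[\mathrm{sign}(e_1^Tx-u)\,e_1^TR(x;G)],\qquad Y=|d(I)|h(p_I)/c_G^2,
$$
where $e_1$ is the first coordinate vector. The following is the counterpart for the RCM of the limit theorem of Janson (1984).

**Theorem 1.** *Let $F=G$, $2<\nu\le\infty$ and $n/M\to\alpha\in[0,\infty)$. Under uniform sampling, $\sqrt n\,\mathrm{vec}(\tilde C-I_k)$ is asymptotically normal with mean zero and covariance matrix*
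$$
\mathrm{ASV}(\hat C;G)+\alpha\,\mathrm{Cov}\Big[\mathrm{vec}\Big\{2kY\Big(\frac{I_k}{k-1}-\theta_I\theta_I^T\Big)\Big\}\Big].
$$
*In particular $\mathrm{ASV}(\tilde C_{12};G)=\mathrm{ASV}(\hat C_{12};G)+\alpha\kappa$, where $\kappa=4kE(Y^2)/(k+2)$. We have $E(Y^2)\ge1$, and at the normal distribution $E(Y^2)\ge k!/\{2^{k-1}\Gamma^2((k+1)/2)\}$.*

Thus about $\kappa n/\{\varepsilon\,\mathrm{ASV}(\hat C_{12};G)\}$ subsets keep the relative increase of the off-diagonal variance at $\varepsilon$. At the trivariate normal, $\kappa\ge3.6$. Table 1 shows that this value agrees well with the loss that was observed.

Table 1. Off-diagonal efficiencies at the trivariate normal with $M=10000$. The first two rows are the simulation results of Ollila, Croux and Oja (2004, Table 2).

| | $n=50$ | $n=150$ | $n=250$ |
|---|---|---|---|
| efficiency $e$ of $\hat C$ | 0.972 | 0.976 | 0.990 |
| efficiency of $\tilde C$ | 0.957 | 0.917 | 0.916 |
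| $(1/e+3.6\,n/M)^{-1}$ | 0.955 | 0.927 | 0.909 |

## 4. Lower Bounds

The first bound is deterministic. The hyperplanes need not pass through observations, and the weights may have any sign and size.

**Theorem 2.** *Let $1<\nu\le\infty$. There is $c=c(F)>0$ such that, for all $M\ge1$, all $z_1,\dots,z_M\in\mathcal Z$ and all real $a_1,\dots,a_M$,*
$$
\Big\|\sum_{j=1}^Ma_jS_{z_j}-R\Big\|^2\ge cM^{-\beta}.
$$

The exponent can be understood as follows. Take $L=\ell^{k-1}$ directions at mutual distance about $1/\ell$, with $K$ parallel hyperplanes in each. Near the center the jumps cause a squared error of order $1/(LK^2)$. At distances beyond $\ell$ the gaps between the directions become visible, and they cause a squared error $\ell^{-k}$ on a set of probability $\ell^{-\nu}$. The two errors balance at $K=\ell^{(\nu+1)/2}$, where both equal $(LK)^{-\beta}$. Theorem 2 says that no other arrangement does better.

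In an unbiased design the error in the ranks cannot average out of the RCM, because it appears there as a positive bias.

**Theorem 3.** *Let $2<\nu\le\infty$. There is $c=c(F)>0$ such that every sequence of unbiased designs of sizes $M=O(n^\gamma)$ satisfies*
$$
\mathrm{tr}(E_*\tilde D-\hat D)\ge cM^{-\beta}
$$
*with probability tending to one. Consequently, a sequence of unbiased designs can be lossless only if $M/n^\gamma\to\infty$.*

## 5. A Design Attaining the Bounds

The design selects a few narrow bundles of almost parallel data hyperplanes and then thins each bundle. Families of parallel lines are the basis of the Steinhaus longimeter; see Steinerberger (2026) and, for random shifts, Korsky (2026). We combine this idea with random quadrature that is exact for local polynomials (Haber (1969)). Both selection steps use the following form of the cube method of Deville and Tillé (2004).

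**Lemma 1.** *Let $a_1,\dots,a_N\ge0$, and let $v_1,\dots,v_N\in\mathbb R^q$ have first coordinate $1$. There are random $\tilde a_j\ge0$, at most $q$ of them nonzero, with $E\tilde a_j=a_j$ and $\sum\tilde a_jv_j=\sum a_jv_j$. For fixed $q$ they can be generated in $O(N)$ operations.*

Indeed, given $q+1$ positive weights, choose $t\ne0$ supported on their indices with $\sum t_jv_j=0$. As $\sum t_j=0$, the vector $t$ has entries of both signs. Move the weights along $t$ or $-t$ until one of them vanishes, choosing the direction at random so that the mean displacement is zero, and repeat.

Fix $3<\nu<\infty$ and an integer $s\ge k+\nu$. Let $q$ be the number of monomials of degree less than $s$ in $k$ variables. For $\ell$ a power of two, divide each face of $[-1,1]^k$ into $\ell^{k-1}$ equal cubes and project them radially onto the sphere. The images are the *cells of level $\ell$*. They have diameter at most $2\sqrt k/\ell$ and $\sigma$-measure $\asymp\ell^{1-k}$. The cells whose level lies in $[n,2n)$ are called *bundles*.

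Given $4kqs\le M\le n$, let $\ell$ be the largest power of two with $4kqsLK\le M$, where $L=\ell^{k-1}$ and $K=\lceil\ell^{(\nu+1)/2}\rceil$. Then
$$
M^{-\beta}\asymp\ell^{-(k+\nu)}\asymp 1/(LK^2). \tag{2}
$$
The points $\pm j/(K-j)$, $0\le j<K$, divide $\mathbb R$ into $2K$ intervals $J$. Let $\hat m$ be the measure on $\mathcal Z$ that puts mass $|d(I)|/\{2\binom nk\}$ at each of $z_I$ and $-z_I$, for every $I$. The *bundle design tuned to $\nu$* has two steps.

*Step 1.* Treat the cells $Q$ of level $\ell$ independently of each other and of the data. Give $Q$ the weight $\sigma(Q)$. Split each cell of positive weight into its $2^{k-1}$ subcells, dividing the weight in proportion to $\sigma$. Apply Lemma 1 to all resulting subcells of $Q$, with $v$ the vector of $\sigma$-averages over the subcell of the $q$ monomials. Repeat until the bundles are reached, and call their weights $\lambda_B$.

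*Step 2.* For each bundle $B$ with $\lambda_B>0$, find the atoms of $\hat m$ in $B\times\mathbb R$ and multiply their masses by $\lambda_B/\sigma(B)$. Apply Lemma 1 independently in each set $B\times J$, with $v=(1,p,\dots,p^{s-1})^T$. Call the resulting measure $\tilde m$, and put $w_I=\tilde m\{z_I,-z_I\}/|d(I)|$.

The measure $\tilde m$ has at most $2kL\cdot q\cdot2K\cdot s\le M$ atoms. Since $E\lambda_B=\sigma(B)$, the design is unbiased. It does not use $\mu$ or $\Sigma$, and Step 1 needs only $O(L\log n)$ cell integrals.

**Theorem 4.** *Let the bundle design be tuned to $3<\nu<\infty$, with $4kqs\le M\le n$ and with $\beta,\gamma$ as in (1). Let $F$ be normal, or a $t$ distribution with at least $\nu$ degrees of freedom. Then, as $n\to\infty$,*

(i) $E\|\tilde R-R\|^2\lesssim M^{-\beta}+n^{-1}$;

(ii) *the designs are lossless if $M/n^\gamma\to\infty$;*

(iii) *the expected number of operations in Step 2 is $O(M^{(2k-2)/(2k+\nu-1)}\,n\log n)$.*

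For $M\ge n^\gamma$ the cost in (iii) is $o(nM)$, whereas direct evaluation of the $n$ approximate ranks takes order $nM$ operations. A design of size $n$ is also a design of any larger size, and $2\gamma<1$. Theorems 2, 3 and 4 therefore give the following.

**Corollary 1.** *Let $3<\nu<\infty$. Lossless unbiased designs of sizes $M_n$ exist if and only if $M_n/n^\gamma\to\infty$. Designs of sizes $M_n$, unbiased or not, with $\|\tilde R-R\|=O_p(n^{-1/2})$ exist if and only if $\liminf M_n/n^{2\gamma}>0$. At the normal distribution both conditions remain necessary, with $\gamma=1/4$, and the sizes $n^{1/4+\varepsilon}$ and $n^{1/2+\varepsilon}$, respectively, suffice for every $\varepsilon>0$.*

## 6. Final Comments

At $t$ models with $\nu>3$, the limiting efficiencies of the RCM can be retained with fewer than $\sqrt n$ hyperplanes in every fixed dimension. Heavier tails require more hyperplanes, and the dimension enters the exponent only through its interaction with the tails.

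Theorem 2 places no restriction on the approximation. Theorem 3 concerns the covariance matrix of unbiasedly approximated ranks, with the error measured in mean. It does not cover biased designs or later bias corrections, and it bounds the number of subsets rather than the running time of an arbitrary algorithm.

The bundle design works in fixed coordinates, so $\tilde C$ is affine equivariant only asymptotically. Its constants are large, and we claim no advantage at the sample sizes of Table 1. We have not determined whether the lower bounds are attained for $\nu\le3$, nor the exact factor $n^{o(1)}$ at the normal distribution.

## Appendix

### A.1. The Distribution of the Hyperplanes at Normal and $t$ Models

Let $m=E\hat m$, so that $\hat R=\int S_z\,d\hat m$ and $R=\int S_z\,dm$. Put
$$
H(z)=E_F[S_z(x)R(x)^T],\qquad \varsigma=(\theta^T\Sigma\theta)^{1/2},\qquad u=(p-\theta^T\mu)/\varsigma .
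$$
Let $\psi(u)=(1+u^2/\nu)^{-\{k(\nu-1)+2\}/2}$, or $\psi(u)=e^{-ku^2/2}$ if $\nu=\infty$, and let $\Psi(u)=\int_{-u}^u\psi$.

**Lemma 2.** *For $1<\nu\le\infty$ there is $c_F>0$ such that $dm=c_F\varsigma^{-(k+2)}\psi(u)\,dp\,d\sigma$. Hence $R(x)=\int\rho_x\,d\sigma$, where*
$$
\rho_x(\theta)=c_F\,\varsigma^{-(k+1)}\Psi\{\theta^T(x-\mu)/\varsigma\}\,\theta. \tag{3}
$$
*Moreover $H(z)=(\det\Sigma)^{1/2}\varsigma^{-1}h(u)\theta\theta^T$, and $h$ is even and bounded, with bounded derivatives of all orders.*

**Proof of Lemma 2.** The affine Blaschke–Petkantschin formula (Schneider and Weil (2008, Theorem 7.2.7)) expresses Lebesgue measure on $k$-tuples of points as a constant times $|d|\,dy_1\cdots dy_k\,dp\,d\sigma$, where the $y_i$ range over the hyperplane $(\theta,p)$. The density of $m$ is therefore proportional to $g_\theta(p)^kE|d|^2$. Here $g_\theta$ is the density of $\theta^Tx$, and the $k$ points are drawn independently from the law of $x$ given $\theta^Tx=p$.

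This expectation is $k!$ times the determinant of the conditional covariance matrix within the hyperplane. At the $t$ distribution the determinant is proportional to $\varsigma^{-2}(1+u^2/\nu)^{k-1}$, and $g_\theta(p)$ to $\varsigma^{-1}(1+u^2/\nu)^{-(\nu+1)/2}$. At the normal they are proportional to $\varsigma^{-2}$ and $\varsigma^{-1}e^{-u^2/2}$. This gives $m$ and (3).

The form of $H$ and the evenness of $h$ follow from spherical symmetry and the equivariance $R(\mu+\Sigma^{1/2}y;F)=(\det\Sigma)^{1/2}\Sigma^{-1/2}R(y;G)$. Finally, $h'(u)=-2\int_{\mathbb R^{k-1}}e_1^TR((u,y);G)f(u,y)\,dy$, where $f$ is the density of $G$. By (3), $R$ and all its derivatives are bounded. The density $f$ and all its derivatives are $O\{(1+|y|)^{-k-1}\}$ uniformly in $u$, so we may differentiate repeatedly under the integral. $\square$

### A.2. Proofs and Additional Lemmas

For any design let $\tilde m$ be a measure that puts total mass $w_I|d(I)|$ on $\{z_I,-z_I\}$ for each $I$, so that $\tilde R=\int S_z\,d\tilde m$. Put $\Delta=\tilde R-\hat R$ and $A=\tilde m(\mathcal Z)+\hat m(\mathcal Z)$. For $\nu>2$ we have $E|d(I)|^2<\infty$, since $d(I)$ is affine in each observation. The variance bound for U-statistics then gives
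$$
E\|\hat R-R\|^2\le kE|d(I)|^2/n. \tag{4}
$$

**Lemma 3.** *There are random variables $\varepsilon_n\to_p0$, depending only on the data, such that for all weights $w_I\ge0$,*
$$
\big|\mathrm{ave}_i|\Delta(x_i)|^2-\|\Delta\|^2\big|\le\varepsilon_n(n^{-1/2}A^2+\|\Delta\|^2), \tag{5}
$$
$$
\Big|\tilde D-\hat D-2\int H\,d(\tilde m-\hat m)\Big|\le\varepsilon_nn^{-1/2}A^2+(2+\varepsilon_n)\|\Delta\|^2+\|\hat R-R\|^2. \tag{6}
$$

**Proof of Lemma 3.** The functions $\mathrm{sign}(\theta^Tx-p)$ form a bounded VC class. Their symmetric convex hull $\mathcal C$ is therefore Donsker, and so is the class of products of two members of $\mathcal C$ (van der Vaart and Wellner (1996, Theorem 2.10.3 and Example 2.10.8)). With $F_n$ the empirical distribution, let $\omega_n(t)$ be the measurable cover of
$$
\sup\Big\{\sqrt n\,\Big|\int g_1g_2\,d(F_n-F)\Big|:\ g_1,g_2\in\mathcal C,\ \|g_1\|\le t\Big\}.
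$$
Then $\omega_n(1)=O_p(1)$, and $\omega_n(n^{-1/8})\to_p0$ by asymptotic equicontinuity.

The components of $\Delta/A$, $\tilde R/A$ and $\hat R/A$ belong to $\mathcal C$. Let $g$ be a component of $\Delta$ multiplied by a component of $\Delta$, $\tilde R$ or $\hat R$. Distinguishing whether or not $\|\Delta\|\le n^{-1/8}A$, we obtain
$$
\Big|\int g\,d(F_n-F)\Big|\le\omega_n(n^{-1/8})\,n^{-1/2}A^2+n^{-1/4}\omega_n(1)\|\Delta\|^2 .
$$
This proves (5). It also allows us to replace $F_n$ by $F$ in $\tilde D-\hat D=\int(\Delta\tilde R^T+\hat R\Delta^T)\,dF_n$. The resulting integral differs from
$$
\int(\Delta R^T+R\Delta^T)\,dF=2\int H\,d(\tilde m-\hat m)
$$
by at most $\|\Delta\|^2+2\|\Delta\|\,\|\hat R-R\|$, and (6) follows. $\square$

**Proof of Theorem 1.** Here $EA^2\lesssim1$ and $E\|\Delta\|^2\le E|d(I)|^2/M\lesssim1/n$. By (4) and (6),
$$
\tilde D-\hat D=\frac1M\sum_{j=1}^MT(I_j)-\mathrm{ave}_IT(I)+o_p(n^{-1/2}),\qquad T(I)=2|d(I)|h(p_I)\theta_I\theta_I^T,
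$$
where $I_1,\dots,I_M$ are the sampled subsets. Given the data, the $T(I_j)$ are independent. By the strong law for U-statistics, almost surely their conditional covariance converges to that of $T(I)$ and the Lindeberg condition holds. So $\sqrt n(\tilde D-\hat D)$ has a normal limit with covariance $\alpha\,\mathrm{Cov}\{\mathrm{vec}\,T(I)\}$. As the conditional limit does not depend on the data, it is independent of the normal limit of $\hat D$.

At $D=(c_G^2/k)(I_k+W)$ the scatter matrix equals $I_k+\mathrm{tr}(W)I_k/(k-1)-W+O(|W|^2)$. The delta method gives the stated covariance. Since $Y$ is invariant under rotations of the sample, it is independent of $\theta_I\theta_I^T$, and $\int\theta_1^2\theta_2^2\,d\sigma=1/\{k(k+2)\}$ gives $\kappa$. Also $c_G^2EY=\mathrm{tr}\int H\,dm=c_G^2$, so $E(Y^2)\ge1$.

At the normal, the centroid of the $k$ points is independent of their differences, so $p_I$ is independent of $|d(I)|$. Hence $E(Y^2)\ge E|d(I)|^2/(E|d(I)|)^2$. The variable $|d(I)|$ is a constant times a product of independent $\chi_2,\dots,\chi_k$ variables, which gives the stated value. $\square$

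**Proof of Theorem 2.** An affine change of variables maps each $S_z$ to a multiple of another such function, up to a fixed nonsingular matrix. We may therefore assume $F=G$. We may also assume that $M$ is large, since zero weights are allowed.

Let first $\nu=\infty$. By (3), the derivative of $e_1^TR$ in the direction $e_1$ is at least some $c'>0$ on $[0,1]^k$. Along each line in that direction, $e_1^T\sum a_jS_{z_j}$ is a step function with at most $M$ jumps. On an interval of length $t$ where it is constant, the integrated squared error is at least $c'^2t^3/12$. Each line thus contributes at least $c'^2/\{12(M+1)^2\}$. The normal density is bounded below on the cube, which proves this case.

Now let $1<\nu<\infty$. We construct a vector field that is orthogonal to every $S_{z_j}$ but not to $R$. We use the fact that a ridge function has its Fourier transform on a line, which also underlies the lower bound of Eldan and Shamir (2016). Fix an integer $s\ge k+\nu$ and put
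$$
\ell=M^{2/(2k+\nu-1)},\qquad L=\ell^{k-1},\qquad\text{so that}\quad M/L=\ell^{(\nu+1)/2}.
$$

*(a) Test functions.* Let $U$ be the unit ball and $\mathcal P$ the space of polynomials of degree less than $2s$. Apply the Laplacian $s$ times to a smooth radial probability density supported near the origin, and call the result $v_0$. Then $v_0$ is orthogonal to $\mathcal P$. The integral $\int v_0(x)\psi(\theta^Tx)\,dx$ does not depend on $\theta$, and it is nonzero if the support is small, because $\psi^{(2s)}(0)\ne0$. Normalize $v_0$ so that this integral is $1$.

For measurable $V\subset U$ let $v_V=(v_0-\pi_V)1_V$, where $\pi_V$ is the projection of $v_0$ onto $\mathcal P$ in $L^2(V)$. Then $v_V$ is orthogonal to $\mathcal P$. As $\mathrm{vol}(U\setminus V)\to0$, the Gram matrix of the monomials on $V$ tends to that on $U$, and their inner products with $v_0$ on $V$ tend to zero. Hence $v_V\to v_0$ in $L^2$, uniformly in $V$.

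Let $\eta$ be a smooth even probability density supported in $[-1,1]$, and let $\eta_b(t)=\eta(t/b)/b$. Since $\psi*\eta_b\to\psi$ uniformly as $b\to0$, there is $\varepsilon\in(0,1)$ such that $\mathrm{vol}(U\setminus V)\le\varepsilon$ and $b\le\varepsilon$ imply
$$
\int v_V^2\lesssim1,\qquad \int v_V(x)(\psi*\eta_b)(\theta^Tx)\,dx\ge\tfrac12\quad\text{for all }\theta. \tag{7}
$$

*(b) A function vanishing at the given hyperplanes.* Choose $\asymp L$ disjoint antipodal pairs of spherical caps of radius $1/\ell$. At least half of the pairs contain $\lesssim M/L$ of the directions $\theta_1,\dots,\theta_M$, counted with multiplicity. Keep these pairs and index them by $a$. Let $\varphi_a\ge0$ be a smooth even function supported in pair $a$, with $\int\varphi_a\,d\sigma\gtrsim1/L$ and with derivatives of each order $j\ge0$ bounded by a constant times $\ell^j$.

Put $b=c'L/M$. Let $V_a$ be $U$ with the slabs $\{|\theta_j^Tx-p_j|\le b\}$ removed for those $j$ with $\theta_j$ in pair $a$. The removed volume is $\lesssim c'$. For a small enough constant $c'$, therefore, (7) holds for $v_a=v_{V_a}$. Define
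$$
\Phi(\theta,p)=\sum_a\varphi_a(\theta)\int v_a(x)\eta_b(\theta^Tx-p)\,dx .
$$
By the choice of $V_a$, and by (7) and Lemma 2,
$$
\Phi(z_j)=0\quad(1\le j\le M),\qquad \int\Phi\,dm\gtrsim1. \tag{8}
$$

*(c) The vector field and its norm.* Write $\mathcal Fg(\xi)=\int e^{-i\xi^Tx}g(x)\,dx$. Define the real vector field $w$ by $\mathcal Fw=W$, where
$$
W(\xi)=-\frac i2\,\xi\,\mathcal F\eta(b|\xi|)\sum_a\varphi_a(\xi/|\xi|)\,\mathcal Fv_a(\xi),\qquad W(0)=0.
$$
We claim that
$$
\int|w(x)|^2(1+|x|)^{k+\nu}dx\lesssim L\ell^{\nu+1}=\ell^{k+\nu}. \tag{9}
$$
By Plancherel's theorem, the left side is equivalent to the squared norm of $W$ in the Sobolev space of order $N=(k+\nu)/2\le s$. Denote the Sobolev norm of order $j$ by $\|\cdot\|_{(j)}$.

Derivatives of order $j$ of $\varphi_a(\xi/|\xi|)$ are $\lesssim(\ell/|\xi|)^j$. Since $\xi\,\mathcal F\eta(|\xi|)$ is a Schwartz function and $b\le1$, derivatives of order $j\ge0$ of $\xi\,\mathcal F\eta(b|\xi|)$ are $\lesssim\min(b^{-1},|\xi|^{1-j})$. The terms of the sum are supported in disjoint double cones $\Gamma_a$.

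Let $\chi$ be smooth, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Put $\chi_\infty(\xi)=1-\chi(\xi/\ell)$, and $\chi_t(\xi)=\chi(\xi/t)-\chi(2\xi/t)$ for $t=\ell,\ell/2,\ell/4,\dots$. These functions sum to one away from the origin. On the support of $\chi_\infty$ we have $\ell/|\xi|\le1$. As $v_a$ is supported in $U$, it follows that
$$
\|\chi_\infty W\|_{(s)}^2\lesssim b^{-2}\sum_a\|\mathcal Fv_a\|_{(s)}^2\lesssim Lb^{-2}\lesssim L\ell^{\nu+1}.
$$

For $t\le\ell$, the set $\Gamma_a\cap\{|\xi|\le2t\}$ lies in a cylinder of radius $2t/\ell$. Let $g$ be a derivative of $\mathcal Fv_a$ of order at most $s$. It is the Fourier transform of a function supported in $U$ with bounded $L^2$ norm. The one-dimensional Plancherel theorem and the Cauchy–Schwarz inequality show that the integral of $|g|^2$ along any line is $\lesssim1$. Moreover $|g(\xi)|\lesssim|\xi|^s$ for $|\xi|\le2$, because $v_a$ is orthogonal to $\mathcal P$. Using the first fact for $t>1$ and the second for $t\le1$, we get
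$$
\int_{\Gamma_a\cap\{|\xi|\le2t\}}|g|^2\lesssim(t/\ell)^{k-1}\min(1,t)^{2s}.
$$
By Leibniz' rule, for integers $0\le j\le s$,
$$
\|\chi_tW\|_{(j)}\lesssim L^{1/2}\,t\,(\ell/t)^{j-(k-1)/2}\min(1,t)^s .
$$
Sobolev norms are log-convex in their order, so the same bound holds for $j=N$. There it equals $L^{1/2}\ell^{(\nu+1)/2}t^{(1-\nu)/2}\min(1,t)^s$. Since $0<(\nu-1)/2<s$, the sum over the dyadic values of $t$ is $\lesssim L^{1/2}\ell^{(\nu+1)/2}$. This proves (9).

*(d) Conclusion.* By (9), $w$ is integrable, and $\mathcal Fw=W$ everywhere since both are continuous. The image of the measure $\theta^Tw(x)\,dx$ under $x\mapsto\theta^Tx$ has Fourier transform $t\mapsto\theta^TW(t\theta)$. Since $\varphi_a$ and $\eta$ are even, this is also the Fourier transform of $-\frac12\partial_p\Phi(\theta,\cdot)$. Hence, for every $z=(\theta,p)$,
$$
\int w^TS_z\,dx=-\frac12\int\mathrm{sign}(t-p)\,\partial_t\Phi(\theta,t)\,dt=\Phi(z).
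$$
The density of $G$ is $\asymp(1+|x|)^{-(k+\nu)}$. Thus (8), the Cauchy–Schwarz inequality and (9) give
$$
1\lesssim\int w^T\Big(R-\sum_ja_jS_{z_j}\Big)dx\lesssim\ell^{(k+\nu)/2}\Big\|R-\sum_ja_jS_{z_j}\Big\|.
$$
Since $\ell^{k+\nu}=M^\beta$, the proof is complete. $\square$

**Proof of Theorem 3.** Unbiasedness gives $E_*\Delta(x_i)=0$ for all $i$, so
$$
\mathrm{tr}(E_*\tilde D-\hat D)=E_*\,\mathrm{ave}_i|\Delta(x_i)|^2 .
$$
From $M=O(n^\gamma)$ we have $M^{-\beta}\gtrsim n^{-1/2}$. Let $c$ be the constant of Theorem 2. By that theorem and (4), with probability tending to one every realization of the design satisfies $\|\Delta\|^2\ge cM^{-\beta}/2$.

Since $E_*A=2\hat m(\mathcal Z)$, the event $A\le4\hat m(\mathcal Z)$ has conditional probability at least $1/2$. As $\hat m(\mathcal Z)=O_p(1)$, inequality (5) shows that, for a set of samples of probability tending to one, on this event
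$$
\mathrm{ave}_i|\Delta(x_i)|^2\ge(1-\varepsilon_n)cM^{-\beta}/2-16\varepsilon_nn^{-1/2}\hat m(\mathcal Z)^2\ge cM^{-\beta}/4 .
$$
This proves the bound with constant $c/8$. If $M/n^\gamma$ does not tend to infinity, apply the bound along a subsequence on which this ratio is bounded. There $\sqrt n\,E_*|\tilde D-\hat D|$ stays away from zero with probability tending to one. $\square$

In the rest of the Appendix, $\nu>3$ is the tuning value and $F$ is as in Theorem 4. The density of $F$ is then $\lesssim(1+|x|)^{-(k+\nu)}$, and that of $m$ is $\lesssim(1+|p|)^{-k(\nu-1)-2}$. Put $\delta=2\sqrt k/n$ and assume $\delta\le1/4$. Bundles have diameter at most $\delta$ and measure $\asymp\delta^{k-1}$. Let $\hat m_B$ and $m_B$ be the restrictions of $\hat m$ and $m$ to $B\times\mathbb R$, divided by $\sigma(B)$. The next lemma shows that a single bundle, although narrow, already gives root-$n$ accuracy.

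**Lemma 4.** *Uniformly in the bundle $B$ and in measurable functions $y$ from $\mathcal Z$ to the unit ball of a separable Hilbert space,*
$$
E\Big|\int y\,d(\hat m_B-m_B)\Big|^2\lesssim\frac1n .
$$
*The atoms of $\hat m_B$ can be listed in $O(n\log n)$ expected operations, and their expected number is $O(n)$.*

**Proof of Lemma 4.** Fix $\theta\in B$ and put $b_t(x)=\delta^{-1}(1+|x|)1\{|\theta^Tx-t|\le2\delta|x|\}$. Write $x=x'\theta+x''$ with $x''\perp\theta$. If $b_t(x)\neq0$, then $|x'-t|\le4\delta(|t|+|x''|)$ and $|t|+|x''|\le3|x|$. Therefore, uniformly in $t$,
$$
E[(1+|x|)^2b_t(x)]\lesssim\int_{\mathbb R^{k-1}}(1+|t|+|x''|)^{4-k-\nu}dx''\lesssim1, \tag{10}
$$
where we used $\nu>3$. In particular $Eb_t\lesssim1$ and $E(b_tb_{t'})\lesssim1/\delta$ for all $t,t'$.

Suppose that $\theta_I$ or $-\theta_I$ lies in $B$, and let $x_a$ have the smallest norm among the observations in $I$. Then
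$$
|\theta^T(x_i-x_a)|\le\delta|x_i-x_a|\le2\delta|x_i|\quad(i\in I), \tag{11}
$$
and $|d(I)|\le\prod_{i\in I\setminus\{a\}}2|x_i|$. So $\int y\,d\hat m_B$ is a U-statistic whose kernel has norm
$$
\lesssim\sum_{a\in I}\ \prod_{i\in I\setminus\{a\}}b_{\theta^Tx_a}(x_i).
$$

Consider the conditional expectation of one such product given $j$ of its $k$ arguments. If $x_a$ is among them, its second moment is $\lesssim\delta^{1-j}$ by (10). Otherwise it is $\lesssim\int g_\theta(t)\prod b_t(x_i)\,dt$, the product being over the $j$ given arguments. Its second moment is then
$$
\lesssim\iint g_\theta(t)g_\theta(t')\{E(b_tb_{t'})\}^jdt\,dt'\lesssim\delta^{1-j}\int g_\theta(t)\,E\Big[b_t(x)\int g_\theta(t')b_{t'}(x)\,dt'\Big]dt .
$$
Since $g_\theta$ is bounded, the innermost integral is $\lesssim(1+|x|)^2$, and (10) again gives the bound $\delta^{1-j}$. By Hoeffding's variance formula, which holds unchanged for inner products, the variance is $\lesssim\sum_{j=1}^kn^{-j}\delta^{1-j}\lesssim1/n$.

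To list the atoms, sort the values $\theta^Tx_a$. One binary search for each $i$ then finds all $a\ne i$ with $|\theta^T(x_i-x_a)|\le2\delta|x_i|$. Enter $i$ in a list attached to each such $a$. By (11), every subset sought consists of some $a$ and $k-1$ members of its list. Given $x_a$, the length of that list is binomial, with bounded mean by (10). Hence the expected numbers of list entries and of candidate subsets are $O(n)$. $\square$

**Proof of Theorem 4.** Part (iii) follows from Lemmas 1 and 4, since $O(L)$ bundles are selected and $K\le n$.

For the other parts we use two elementary bounds. Suppose that $\tilde a_j\ge0$, $E\tilde a_j=a_j$ and $\sum\tilde a_jv_j=\sum a_jv_j$, where the $v_j$ have first coordinate $1$. For vectors $y_j$ and any linear map $\Lambda$, the sum $e=\sum(\tilde a_j-a_j)y_j$ is unchanged when $y_j$ is replaced by $y_j-\Lambda v_j$. Bounding the variance by the second moment and using the Cauchy–Schwarz inequality, we get
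$$
E|e|^2\le\Big(\sum a_j\Big)\sum a_j|y_j-\Lambda v_j|^2,\qquad E|e|\le2\sum a_j|y_j-\Lambda v_j|. \tag{12}
$$
This applies in each set $B\times J$ in Step 2. It also applies in each cell $Q$ to $\tilde a=\lambda_B$ and $a=\sigma(B)$, because both operations in Step 1 preserve the weighted sum of the monomial averages.

For a bounded function $y$ on $\mathcal Z$ write $\int y\,d(\tilde m-\hat m)=T_1+T_2+T_3$, where
$$
T_1=\sum_B\{\lambda_B-\sigma(B)\}\int y\,dm_B,\qquad T_2=\sum_B\{\lambda_B-\sigma(B)\}\int y\,d(\hat m_B-m_B),
$$
and $T_3=\int y\,d(\tilde m-\sum_B\lambda_B\hat m_B)$. The cells are treated independently of each other and of the data. So (12) and Lemma 4 give
$$
E|T_2|^2\lesssim\sum_Q\sigma(Q)^2/n\lesssim1/(nL). \tag{13}
$$

*(a) The rank function.* Take $y(z)=S_z\in L^2(F)$, so that $T_1+T_2+T_3=\Delta$. Fix $x\ne\mu$ and put $r=1+|x-\mu|$ and $e=(x-\mu)/|x-\mu|$. Formula (3) defines $\rho_x$ on the shell $k^{-1/2}\le|\theta|\le1$, which contains the convex hull of every cell. Since $|\Psi^{(j)}(u)|\lesssim(1+|u|)^{-j}$, the chain rule shows that the derivatives of $\rho_x$ of order $s$ are $\lesssim(1/r+|\theta^Te|)^{-s}$.

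The function $\tau(\theta)=\ell/r+\ell|\theta^Te|$ varies by at most $2\sqrt k$ on the convex hull of a cell $Q$ of level $\ell$. If $\tau\ge1$ throughout this hull, let $\pi_Q$ be a Taylor polynomial of $\rho_x$ of degree $s-1$ at a point of $Q$. Otherwise let $\pi_Q=0$. In both cases $|\rho_x-\pi_Q|\lesssim(1+\tau)^{-s}$ on $Q$.

Now $\int S_z(x)\,dm_B$ is the average of $\rho_x$ over $B$. By (12), Jensen's inequality and the bound $\sigma\{|\theta^Te|\le t\}\lesssim t$,
$$
E|T_1(x)|^2\lesssim\frac1L\int(1+\tau)^{-2s}d\sigma\lesssim\ell^{-k}(1+\ell/r)^{1-2s}.
$$
Under $F$ we have $P(r>t)\lesssim t^{-\nu}$, and $2s-1>\nu$. Integrating over $x$ gives
$$
E\|T_1\|^2\lesssim\ell^{-(k+\nu)}. \tag{14}
$$

For $T_3$, note that every interval $J$ satisfies $\int_J(1+|p|)^{-2}dp=1/K$. It therefore has length at least $1/K$, and $m_B(B\times J)\lesssim1/K$. By Lemma 4, $E\,\hat m_B(B\times J)^2\lesssim K^{-2}+n^{-1}$. Fix $\theta_B\in B$. For $z,z'\in B\times J$,
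$$
|S_z(x)-S_{z'}(x)|\le\delta+2\cdot1\{\mathrm{dist}(\theta_B^Tx,J)\le\delta|x|\}.
$$
For given $x$ the indicator is nonzero for $\lesssim1+K\delta|x|$ intervals, and $K\delta\lesssim1$. Hence the squared $L^2(F)$-diameters of the sets $\{S_z:z\in B\times J\}$ have a bounded sum over $J$.

Given the data and Step 1, the contributions of the sets $B\times J$ to $T_3$ are independent and centered. Also $\sum\lambda_B=1$ and $\lambda_B\lesssim1/L$. Thus (12) yields
$$
E\|T_3\|^2\lesssim(K^{-2}+n^{-1})\,E\sum_B\lambda_B^2\lesssim\frac1{LK^2}+\frac1{nL}.
$$
Together with (2), (13) and (14), this gives
$$
E\|\Delta\|^2\lesssim M^{-\beta}+1/(nL). \tag{15}
$$
Part (i) follows from (4) and (15).

*(b) The linear term.* Take $y=H$. By Lemma 2, $\int H\,dm_B$ is the average over $B$ of a constant multiple of the smooth function $\varsigma^{-(k+2)}\theta\theta^T$. Taylor's theorem and (12) give $E|T_1|\lesssim\ell^{-s}\le\ell^{-(k+\nu)}$.

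Also by Lemma 2, $H$ has bounded derivatives in $p$, and it is Lipschitz in $\theta$ with constant $\lesssim1+|p|$. A bounded interval $J$ has length at most $2(1+|p|)^2/K$ for every $p\in J$, while $(1+|p|)^2/K\ge1$ on the two unbounded intervals. On each $B\times J$, therefore, $H$ differs from a polynomial in $p$ of degree less than $s$ by
$$
\lesssim\delta(1+|p|)+\min\{1,(1+|p|)^2/K\}^s\le\delta(1+|p|)+\{(1+|p|)^2/K\}^{\zeta},
$$
where $\zeta=2(k+\nu)/(\nu+1)\le s$. Since $\nu>3$ and $k\ge2$,
$$
2\zeta=4+\frac{4(k-1)}{\nu+1}<k+3\le2k+1<k(\nu-1)+1,
$$
so $(1+|p|)^{2\zeta}$ is $m$-integrable. The second bound in (12) and the identity $E\sum_B\lambda_B\hat m_B=m$ now give $E|T_3|\lesssim\delta+K^{-\zeta}\lesssim n^{-1}+\ell^{-(k+\nu)}$. With (2) and (13),
$$
E\Big|\int H\,d(\tilde m-\hat m)\Big|\lesssim M^{-\beta}+(nL)^{-1/2}+n^{-1}. \tag{16}
$$

*(c) Conclusion.* The mass $\tilde m(\mathcal Z)=\sum_B\lambda_B\hat m_B(\mathcal Z)$ is a convex combination with coefficients independent of the data, so $EA^2\lesssim1$ by Lemma 4. If $M/n^\gamma\to\infty$, then $M^{-\beta}=o(n^{-1/2})$ and $L\to\infty$. The right sides of (15) and (16) are then $o(n^{-1/2})$. Taking $E_*$ in (6) and using (4) and Markov's inequality, we obtain $\sqrt n\,E_*|\tilde D-\hat D|\to_p0$. This proves (ii). $\square$

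## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* **10**, 115-136.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* **63**, 573-580.

Brown, B. and Hettmansperger, T. P. (1987). Affine invariant rank methods in the bivariate location model. *J. Roy. Statist. Soc. Ser. B* **49**, 301-310.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* **91**, 893-912.

Dümbgen, L. and Nordhausen, K. (2024). Approximating symmetrized estimators of scatter via balanced incomplete U-statistics. *Ann. Inst. Statist. Math.* **76**, 185-207.

Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. In *Proceedings of the 29th Conference on Learning Theory*, 907-940.

Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* **23**, 751-764.

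Janson, S. (1984). The asymptotic distributions of incomplete U-statistics. *Z. Wahrsch. Verw. Gebiete* **66**, 495-505.

Kong, X. and Zheng, W. (2021). Design based incomplete U-statistics. *Statist. Sinica* **31**, 1593-1618.

Korsky, S. (2026). Randomly shifted Steinhaus longimeters and Buffon discrepancy. arXiv:2605.10096.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* **13**, 593-601.

Oja, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1**, 327-332.

Ollila, E., Croux, C. and Oja, H. (2004). Influence function and asymptotic efficiency of the affine equivariant rank covariance matrix. *Statist. Sinica* **14**, 297-316.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer, Berlin.

Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

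Siegel, J. W. and Xu, J. (2022). High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Appl. Comput. Harmon. Anal.* **58**, 1-26.

Steinerberger, S. (2026). Buffon discrepancy and the Steinhaus longimeter. arXiv:2603.27807.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Visuri, S., Ollila, E., Koivunen, V., Möttönen, J. and Oja, H. (2003). Affine equivariant multivariate rank methods. *J. Statist. Plann. Inference* **114**, 161-185.
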